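\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{The Price of the Dual Dimension in Accelerated Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
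Many convex--concave problems pair a smooth, high-dimensional primal variable with a dual variable of small dimension $J$. Such problems admit accelerated rates. Let $\kappa=LD^2/\eps$, where $L$ is the primal smoothness, $D$ the primal radius and $\eps$ the accuracy. The affine-coupling method of Lezane, Langer and Koolen uses $\cO(\sqrt\kappa)$ Jacobians, or $\cO(J\sqrt\kappa)$ gradients, and the best published gradient count is $\tO(J+\sqrt{J\kappa})$. We determine the dependence on $J$, up to logarithms, in two settings. For affine coupling over an \emph{arbitrary} compact convex dual set, with an arbitrary convex regularizer, $\widetilde\Theta(J+\sqrt\kappa)$ gradients are necessary and sufficient. For a general concave coupling accessed through best responses, the complexity is $\widetilde\Theta(J\sqrt\kappa)$, even for randomized methods. One accelerated cutting-plane method gives both upper bounds. The first result rests on Klartag's Poincar\'e inequality for log-concave measures, and the lower bound in the second on Kashin's subspaces of $\ell_1$.
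\end{abstract}

\section{Introduction}

This paper is about the oracle complexity of
\begin{equation}\label{eq:problem}
F_\star:=\min_{w\in W}F(w),\qquad F(w):=\max_{\lambda\in\Lambda}\Phi(\lambda,w).
\end{equation}
The set $W\subset\R^d$ has radius $D$, and $\Lambda\subset\R^J$ is compact and convex. The function $\Phi$ is concave in $\lambda$, and convex and $L$-smooth in $w$. Following Lezane, Langer and Koolen \cite{LLK}, we say that the coupling is \emph{affine} if
\begin{equation}\label{eq:affine}
\Phi(\lambda,w)=\ip{\lambda}{f(w)}-R(\lambda).
\end{equation}

When $\Lambda$ is a simplex, \eqref{eq:affine} describes worst-group learning. Other dual sets give other objectives. A spectrahedron gives the top eigenvalue of a matrix-convex map. The set $\{1\}\times B$, with $B$ the dual ball of any norm, gives $f_0(w)+\|f_1(w)\|$. In these examples the coordinates of $f$ need not be convex, and the coordinates of $\lambda$ need not have a sign.

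Put $\kappa=LD^2/\eps$. Without a dual variable, accuracy $\eps$ costs $\cO(\sqrt\kappa)$ gradients. Without a primal variable, cutting planes need $\tO(J)$ calls. For affine coupling, \cite{LLK} attains $\cO(\sqrt\kappa)$ iterations under assumptions that refer to no norm on the dual space. Each iteration, however, evaluates the Jacobian of $f$, which amounts to $J$ gradients $\nabla f(w)\lambda$. This leaves a basic question: do the costs $\sqrt\kappa$ and $J$ of the two variables add, or do they multiply?

We show that both happen. There are three contributions.

\textbf{1. For affine coupling the costs add, in every geometry.} For all $\Lambda$ and $R$, $\tO(J+\sqrt\kappa)$ evaluations of $f$ and of a single product $\nabla f(w)\lambda$ suffice (Theorem~\ref{thm:affine}). This is optimal up to logarithms. The method never forms a Jacobian, and it assumes no barrier, prox function or compatibility condition. Lipschitz constants enter only through logarithms.

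\textbf{2. For concave coupling with best responses the costs multiply.} A common way to treat \eqref{eq:problem} is to maximize over $\lambda$ and differentiate at the maximizer. We show that this information alone gives the accelerated rate for every convex--concave $\Phi$, with $\tO(J+J\sqrt\kappa)$ calls (Theorem~\ref{thm:concave}). We also show that the full factor $J$ is necessary (Theorem~\ref{thm:lower}).

\textbf{3. Connecting isoperimetry and acceleration.} Our method pays for the number of directions that its gradients approximately span. In the affine case we let the dual player answer with the mean of a Gibbs measure. Although the Jacobian changes at every step, only $\tO(J+\sqrt\kappa)$ directions then matter over an entire run (Theorem~\ref{thm:subspace}). The proof uses Klartag's bound in the Kannan--Lov\'asz--Simonovits problem.

\subsection{Literature review}

Accelerated prox-linear methods use $\cO(\sqrt\kappa)$ Jacobians \cite{Nesterov,DP,ZL}, and \cite{LLK} solves their subproblems by an interior-point method in the dual space. Running dual cutting planes around an accelerated primal solver costs $\tO(J\sqrt\kappa)$ gradients \cite{Xu,Mixed}. Fomin and Gasnikov \cite{FG} reduce this to $\tO(J+\sqrt{JL/\mu})$ when $\Phi$ is $\mu$-strongly convex in $w$ and Lipschitz in $\lambda$. Regularization turns their bound into $\tO(J+\sqrt{J\kappa})$. They leave open the gap to the additive lower bound. We close it for affine coupling, which includes both of their motivating applications.

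If $F$ has $k$ unknown smooth pieces and grows quadratically, level methods converge linearly from subgradients alone \cite{ZS}, and $\tO(k\sqrt{L/\mu})$ calls suffice \cite{LZ}. The function $F$ in \eqref{eq:problem} can have infinitely many pieces already for small $J$. The dimension-free bound that applies to it is the subgradient rate $\cO(G^2D^2/\eps^2)$, where $G$ is its Lipschitz constant. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
\textbf{Setting} & \textbf{Existing bounds} & \textbf{This paper}\\
\midrule
Affine coupling, any $\Lambda$ and $R$ & $\cO(J\sqrt\kappa)$ \cite{LLK}, \ $\tO(J+\sqrt{J\kappa})$ \cite{FG} & $\widetilde\Theta(J+\sqrt\kappa)$\\
Concave coupling, best responses & $\cO(G^2D^2/\eps^2)$ \cite{Nesterov} & $\widetilde\Theta(J\sqrt\kappa)$\\
\bottomrule
\end{tabular}
\caption{Number of primal gradients for $\kappa\ge1$. The lower bounds hold for large enough $d$ and $G$.}
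\label{tab}
\end{table}

Several of our tools have earlier sources. The cutting-plane rule is a regularized inscribed-ellipsoid method, and its analysis adapts \cite{TKE,Khachiyan}. Log-determinant bounds of the same form occur in Bayesian online learning \cite{KN}, and \cite{Gladin} gives a cutting-plane method that adapts to the span of the gradients. The outer loop follows accelerated level methods \cite{Lan,LZ}. Mixing in old iterates to gain Bregman terms is the idea behind Katyusha \cite{Katyusha}. For matrix games on simplices, \cite{KOS} uses several proximal centers and a Frobenius-norm budget to amortize the learning of a matrix, and this inspired Theorem~\ref{thm:subspace}. Gibbs smoothing underlies the entropic barrier \cite{BE}, and the Frobenius-norm stability of that barrier was derived from isoperimetry in \cite{LLV}. The chains in our lower bound are modeled on \cite{GN,WS}.

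\subsection{Preliminaries}

Unmarked norms are Euclidean or operator norms, and $\|g\|_\Sigma^2=g^\top\Sigma g$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

\begin{definition}[Bregman divergence and smoothness]
For differentiable $\phi$, let $D_\phi(y,x):=\phi(y)-\phi(x)-\ip{\nabla\phi(x)}{y-x}$. We call $\phi$ \emph{$L$-smooth} if $D_\phi(y,x)\le\frac L2\|y-x\|^2$ for all $x,y\in\R^d$.
\end{definition}

If $\phi$ is $L$-smooth and $\ell\le\phi$ is affine with slope $g$, then
\begin{equation}\label{eq:minorant}
\|g-\nabla\phi(y)\|^2\le 2L\big(\phi(y)-\ell(y)\big)\qquad\text{for all }y.
\end{equation}
To see this, evaluate $\ell\le\phi$ at $y+(g-\nabla\phi(y))/L$.

\begin{assumption}[Concave coupling]\label{ass:concave}
The constants $L,G,D>0$ and the following sets are known.
\begin{itemize}
\item $\Lambda\subset\R^J$ is non-empty, compact and convex. $W$ is closed and convex, and $0\in W\subset\{\|w\|\le D\}$.
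\item For each $w\in\R^d$, the function $\Phi(\cdot,w)$ is concave and upper semicontinuous.
\item For each $\lambda\in\Lambda$, the function $\Phi(\lambda,\cdot)$ is convex and $L$-smooth, with gradients of norm at most $G$ on $W$.
\end{itemize}
\end{assumption}

\begin{assumption}[Affine coupling]\label{ass:affine}
In addition, \eqref{eq:affine} holds with $f$ differentiable and $R$ known. A number $S$ is known such that $\Phi(\lambda,w)-\Phi(\lambda',w)\le S$ for all $\lambda,\lambda'\in\Lambda$ and $w\in W$.
\end{assumption}

\begin{definition}[Oracles]
For affine coupling, a \emph{gradient call} at $x\in W$ returns $f(x)$, and then $\nabla f(x)\lambda\in\R^d$ for one $\lambda\in\Lambda$ chosen by the method. For concave coupling, a \emph{best-response call} at $x\in W$ returns $F(x)$, a maximizer $\lambda$ of $\Phi(\cdot,x)$, and $\nabla_w\Phi(\lambda,x)$. Only oracle calls are counted.
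\end{definition}

\section{Acceleration with a Cutting-Plane Oracle}

This section builds a method for a general convex function. The minimax structure enters later, through a single geometric estimate.

Fix a budget $N\ge1$ and put $\sigma^2=10D^2/N$. A \emph{cut} is a pair $(g_s,z_s)$, which stands for the half-space $\ip{g_s}{w-z_s}\le0$. A pair $(z,\Sigma)$ with $z\in W$ and $\Sigma\succ0$ is \emph{admissible} if
\[
\ip{g_s}{z-z_s}+\|g_s\|_\Sigma\le0\qquad\text{for every cut made so far.}
\]
This says that the ellipsoid with center $z$ and matrix $\Sigma$ lies in all the half-spaces. The cost of the pair is
\[
\Psi(z,\Sigma):=\frac{\|z\|^2+\tr\Sigma}{2\sigma^2}-\frac d2-\frac12\log\det\frac{\Sigma}{\sigma^2}
=\KL\big(\mathcal N(z,\Sigma)\,\|\,\mathcal N(0,\sigma^2I)\big).
\]
After $s-1$ cuts, choose an admissible pair whose cost is within $1/60$ of the infimum. Its first component is the next \emph{center} $z_s$.

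\begin{theorem}[Dimension-free cutting planes]\label{thm:cut}
Suppose that $N$ cuts are made at successive centers, and that some $w\in W$ has $\gamma_s:=\ip{g_s}{z_s-w}>0$ for all $s$. Then
\[
N\le10\log\det\Big(I+\sigma^2\sum_{s=1}^N\frac{g_sg_s^\top}{\gamma_s^2}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:cut}. Algorithm~\ref{alg} uses these centers as the momentum sequence of an accelerated method. For $K=2^q\ge4$, its weights are
\begin{equation}\label{eq:weights}
\tau=\frac2K,\qquad\theta_i=\frac{2^{-i}}{2q}\quad(1\le i\le q),\qquad\theta_0=1-\sum_{i=1}^q\theta_i\ge\frac12.
\end{equation}

\begin{algorithm}[ht]
\caption{One phase of the accelerated cutting-plane method}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} convex $H$, point $y_0\in W$, gap bound $\Delta$, integers $K=2^q\ge4$ and $N$
\State Set $h=H(y_0)-\Delta/2$, \ $y_j=y_0$ for $j<0$, \ $k=1$, \ $z=z_1$
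\Loop
\State Query $H$ at $x=\tau z+(1-\tau)\sum_{i=0}^q\theta_i\,y_{k-2^i}$, obtaining $H(x)$ and a subgradient $g$
\State Set $\ell=H(x)+\ip{g}{\cdot-x}$ and $\bar\rho=\sum_{i=0}^q\theta_i\,(H-\ell)(y_{k-2^i})$
\If{$\ell(z)\le h+K\bar\rho/8$}
\State \textbf{if} $H(x)\le H(y_0)-\Delta/4$ \textbf{then return} $x$
\State Accept the point: $y_k=x$, \ $\bar\rho_k=\bar\rho$, \ $k\gets k+1$
\Else
\State Make the cut $(g,z)$
\State \textbf{if} there are $N$ cuts, or no pair is admissible, \textbf{then return} $y_0$
\State Replace $z$ by the next center
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The \emph{anchor} of a cut is the point $y_{k-1}$ at the time it is made. For the $s$-th cut, let $\ell_s$ be its affine function, and let $\rho_s\ge0$ be the value of $H-\ell_s$ at its anchor.

\begin{theorem}[One phase]\label{thm:phase}
Suppose that $H(y_0)-\min_WH\le\Delta$ and that the returned subgradients have norm at most $G$. Algorithm~\ref{alg} makes at most $N+K+1$ queries. Say that it \emph{fails} if its output $y$ has $H(y)-\min_WH>3\Delta/4$. A failed run has $N$ cuts and accepted points $y_1,\dots,y_{k'}$, where
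\begin{equation}\label{eq:budget}
k'<K,\qquad\sum_{k=1}^{k'}\bar\rho_k\le2\Delta.
\end{equation}
Moreover, there are numbers $\gamma_s\ge\Delta/4+K\rho_s/16$ such that every subspace $U\subset\R^d$ satisfies
\begin{equation}\label{eq:master}
N\le10\dim U\cdot\log\Big(1+\frac{160G^2D^2}{\Delta^2}\Big)+\frac{100D^2}{N}\sum_{s=1}^N\dist(g_s/\gamma_s,U)^2.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:phase}. The subspace $U$ may be chosen after the run, and the algorithm never has to find it. The lower bound on $\gamma_s$ will be used in the form
\begin{equation}\label{eq:margin}
\frac{\rho_s}{\gamma_s^2}\le\frac{16}{K\Delta},\qquad\frac{\rho_s}{\gamma_s}\le\frac{16}{K}.
\end{equation}

\section{Main results}

\subsection{Affine coupling in an arbitrary geometry}

All logarithmic factors are powers of
\[
\chi:=\log\Big(32J+\frac{32(GD+LD^2+S)}{\eps}\Big).
\]

\begin{theorem}[The costs add]\label{thm:affine}
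Under Assumptions~\ref{ass:concave} and~\ref{ass:affine}, a deterministic method finds $y\in W$ with $F(y)-F_\star\le\eps$ using
\[
\cO\big(\chi^3\sqrt\kappa+\chi^8J\big)
\]
gradient calls.
\end{theorem}

\begin{corollary}\label{cor:growth}
If also $F(w)-F_\star\ge\frac\mu2\dist(w,\arg\min_WF)^2$ on $W$ for a known $\mu>0$, then $\cO(\chi^4\sqrt{L/\mu}+\chi^8J)$ gradient calls suffice.
\end{corollary}

Both statements are proved in Appendix~\ref{app:affine}. Two classical lower bounds for deterministic methods match Theorem~\ref{thm:affine} in large dimension. Convex quadratics, which have $J=1$, require $\Omega(\sqrt\kappa)$ gradients \cite{Nesterov}. Minimizing $\|Aw-b\|$, where $A$ has $J$ rows and norm at most $G$, requires $\Omega(\min\{J,GD/\eps\})$ products with $A$ and $A^\top$ \cite{Nemirovsky}. The theorem is therefore optimal up to powers of $\chi$ whenever $G\ge2LD+J\eps/D$.

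\subsection{Concave coupling with best responses}

\begin{theorem}[Acceleration from best responses]\label{thm:concave}
Let $\chi_0=\log(2+GD/\eps)$. Under Assumption~\ref{ass:concave}, a deterministic method finds $y\in W$ with $F(y)-F_\star\le\eps$ using
\[
\cO\big(J\sqrt{\chi_0\kappa}+J\chi_0^2\big)
\]
best-response calls. It uses neither $\Lambda$ nor the returned maximizers.
\end{theorem}

\begin{theorem}[The costs multiply]\label{thm:lower}
There are absolute constants $c,\kappa_0>0$ with the following property. Let $J\ge2$, $\kappa\ge\kappa_0$ and $GD\ge4\eps$. Let $W$ be the ball of radius $D$ in $\R^d$, with $d$ at least a fixed polynomial in $J\kappa$. Consider a randomized method that makes fewer than
\[
c\,\min\Big\{\frac{J\sqrt\kappa}{\log\kappa},\ \frac{G^2D^2}{\eps^2}\Big\}
\]
best-response calls. Then for some $\Phi$ satisfying Assumption~\ref{ass:concave}, and some best-response oracle for it, the output $y\in W$ has $F(y)-F_\star>\eps$ with probability at least $1/2$.
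\end{theorem}

The proofs are in Appendices~\ref{app:concave} and~\ref{app:lower}. The subgradient method attains the second term of the minimum, so the complexity is determined up to logarithms in all parameters. The first term exceeds by a factor of about $\sqrt J$ the guarantee of \cite{FG} for methods that choose $\lambda$ freely.

\section{Dual responses and the dimension of the cuts}

By \eqref{eq:master}, a phase cannot fail if its normalized gradients lie close to a subspace of small dimension. We now describe such a subspace for each type of response.

\subsection{Gibbs responses for affine coupling}

Let $d\lambda$ be the uniform probability measure on $\Lambda$, taken inside its affine hull. For $\beta>0$ define
\begin{equation}\label{eq:gibbs}
H(x):=\frac1\beta\log\int_\Lambda e^{\beta\Phi(\lambda,x)}\,d\lambda,\qquad
\nu_x(d\lambda):=e^{\beta(\Phi(\lambda,x)-H(x))}\,d\lambda.
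\end{equation}
The probability measure $\nu_x$ is log-concave. Let $m_x\in\Lambda$ be its mean, and let $C_x$ be its covariance, viewed as a positive definite operator on $\operatorname{span}(\Lambda-\Lambda)$. Write $A_x=\nabla f(x)\in\R^{d\times J}$.

The function $H$ is convex by H\"older's inequality, and $\nabla H(x)=A_xm_x$. Both $H(x)$ and $m_x$ are determined by $f(x)$. Hence one gradient call evaluates $H$ and $\nabla H$, and $\|\nabla H\|\le G$ on $W$. The Bregman divergence of $H$ controls the Jacobian, the mean and the covariance together.

\begin{lemma}[Stability of the Gibbs response]\label{lem:gibbs}
For $x,y\in W$ and $\rho=D_H(y,x)$,
\begin{align}
\|(A_x-A_y)m_x\|^2+\|(A_x-A_y)C_x^{1/2}\|_F^2&\le2L\rho,\label{eq:jac}\\
\|C_y^{-1/2}(m_x-m_y)\|&\lesssim\sqrt{\beta\rho}+\beta\rho,\label{eq:mean}\\
\big\|\log(C_y^{-1/2}C_xC_y^{-1/2})\big\|_F^2&\lesssim\log(J+1)\big(1+\beta\rho\log(1+2\beta GD)\big).\label{eq:cov}
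\end{align}
\end{lemma}

For a phase with $\Delta>\eps$, put $\kappa_\Delta=LD^2/\Delta$ and choose
\begin{equation}\label{eq:params}
\beta=\frac{32J\chi}{\Delta},\qquad K=\text{the least power of two that is at least }\ 32J\chi+\frac{\sqrt{\kappa_\Delta}}{\chi}.
\end{equation}
The Frobenius norms in \eqref{eq:jac} and \eqref{eq:cov} are what we need. They imply that a move with divergence $\rho$ changes $A_xC_x^{1/2}$ appreciably in only $\tO(1+\beta\rho)$ directions. By \eqref{eq:budget}, the accepted points can be arranged in a tree of logarithmic depth whose divergences sum to $\tO(\Delta)$. Since $\beta\Delta=\tO(J)$, this leads to the following theorem.

\begin{theorem}[One subspace for the whole phase]\label{thm:subspace}
Run Algorithm~\ref{alg} on \eqref{eq:gibbs} with parameters \eqref{eq:params}, where $H(y_0)-\min_WH\le\Delta$. If the run fails, there is a subspace $U$ with
\[
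\dim U\lesssim\chi^3K+\chi^6J,\qquad\dist(g_s/\gamma_s,U)^2\lesssim\frac{\chi^2L}{K\Delta}\quad\text{for every cut }s.
\]
\end{theorem}

Lemma~\ref{lem:gibbs} and Theorem~\ref{thm:subspace} are proved in Appendix~\ref{app:affine}.

\subsection{Best responses for concave coupling}

For a general $\Phi$, the gradients $\nabla_w\Phi(\lambda,y)$ at a fixed $y$ need not lie in a subspace of dimension $J$. Concavity still forces two mixtures of cuts to have similar slopes when they have the same mean in $\Lambda$. This yields a subspace, at the price of a factor $J$ in the squared distances.

\begin{lemma}\label{lem:mixture}
Run Algorithm~\ref{alg} on $H=F$ with best-response calls, where $F(y_0)-F_\star\le\Delta$. In a failed run, let $I$ be a set of cuts with a common anchor. There is a subspace $U_I$ of dimension at most $J+1$ with
\[
\sum_{s\in I}\dist(g_s/\gamma_s,U_I)^2\le|I|\cdot\frac{64(J+2)L}{K\Delta}.
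\]
\end{lemma}

The proof is in Appendix~\ref{app:concave}. Theorem~\ref{thm:lower} shows that the extra factor $J$ is necessary, up to logarithms. Its hard instance projects a simplex with about $J\sqrt\kappa$ vertices to $\R^J$. On each fiber of the projection, the $\ell_1$ norm exceeds the Euclidean norm by a factor of about $\sqrt J$. This makes each slice $\Phi(\lambda,\cdot)$ about $J$ times smoother than the pieces of $F$.

\section{Implementation}

Our results count oracle calls. Between calls, Algorithm~\ref{alg} minimizes $\Psi$ to constant additive accuracy, which is a convex program in $(z,\Sigma^{1/2})$. If $W$ is a ball centered at the origin, this program can be restricted to the span of the gradients already seen, so the work is linear in $d$.

Theorem~\ref{thm:affine} also uses the integrals \eqref{eq:gibbs} of a known log-concave density in dimension at most $J$. We treat them as exact, as \cite{FG} does for centers of gravity. We do not claim a smaller arithmetic overhead than \cite{LLK}, and we have not optimized the powers of $\chi$. The saving is relevant when gradients dominate the cost and a Jacobian requires $J$ backward passes.

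\begin{thebibliography}{99}
\bibitem{Xu} Y.~Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282, 2020.
\end{thebibliography}

\appendix

\section{Complementary materials}

We use the following published results.
\begin{enumerate}
\item[(F1)] If $X\in\R^n$ is log-concave with mean zero and identity covariance, then $\Var\phi(X)\lesssim\log(n+1)\,\E\|\nabla\phi(X)\|^2$ for every smooth $\phi$ \cite{Klartag}.
\item[(F2)] There are absolute constants $c_0,C_0>0$ such that every real log-concave $X$ with mean zero and variance one has $\log\E e^{tX}\le C_0t^2$ for $|t|\le c_0$. This is the subexponential tail bound given by Borell's lemma \cite[Chapter~2]{BGVV}.
\item[(F3)] Every continuously differentiable path $(C_s)_{s\in[0,1]}$ of positive definite matrices satisfies \cite[Section~6.1]{Bhatia}
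\[
\big\|\log(C_0^{-1/2}C_1C_0^{-1/2})\big\|_F\le\int_0^1\big\|C_s^{-1/2}\dot C_sC_s^{-1/2}\big\|_F\,ds.
\]
\item[(F4)] For $1\le r\le M$ there is a matrix $Z\in\R^{r\times M}$ such that $\|h\|_2^2\lesssim r^{-1}\log(eM/r)\,\|h\|_1^2$ whenever $Zh=0$ \cite{Kashin,GG}.
\item[(F5)] For $1<a\le2$, the function $\frac12\|\cdot\|_a^2$ is $(a-1)$-strongly convex with respect to $\|\cdot\|_a$ \cite{BCL}.
\end{enumerate}
We also use the spherical cap bound $\Pr(|\ip ew|\ge t)\le2e^{-nt^2/2}$, for $e$ uniform on the unit sphere of $\R^n$ and $\|w\|\le1$.

\section{Cutting-plane theorem}\label{app:cut}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
Let $\Psi_t$ be the infimum of $\Psi$ over pairs that are admissible for the first $t$ cuts. Then $\Psi_0=0$.

\textbf{Upper bound on $\Psi_N$.} Put $Q=\sigma^2\sum_sg_sg_s^\top/\gamma_s^2$ and $\Sigma=\sigma^2(I+Q)^{-1}$. Then $\|g_s\|_\Sigma\le\gamma_s$, so $(w,\Sigma)$ is admissible. Since $\tr\Sigma\le d\sigma^2$ and $\|w\|\le D$,
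\[
\Psi_N\le\frac N{20}+\frac12\log\det(I+Q).
\]
It therefore suffices to prove $\Psi_t\ge\Psi_{t-1}+1/10$ for each $t$.

\textbf{Two candidates.} Let $(z,\Sigma)$ be the pair that defines $z=z_t$. Let $(z',\Sigma')$ be any pair admissible for the first $t$ cuts. By simultaneous diagonalization, $\Sigma=TT^\top$ and $\Sigma'=TB^2T^\top$ with $B$ positive and diagonal. Let $b$ be the least diagonal entry of $B$. Set $\bar z=(z+z')/2$, $u=(z'-z)/2$ and
\[
\Sigma_1=T\Big(\frac{I+B}2\Big)^2T^\top,\qquad\Sigma_2=TBT^\top+uu^\top.
\]

Both $(\bar z,\Sigma_1)$ and $(\bar z,\Sigma_2)$ are admissible for the first $t-1$ cuts. To check this, fix $s<t$ and write $a=\|T^\top g_s\|$, $a'=\|BT^\top g_s\|$, $p=\ip{g_s}{z_s-\bar z}$ and $r=\ip{g_s}u$. Admissibility of the two given pairs says that $p+r\ge a$ and $p-r\ge a'$. Adding these inequalities gives $p\ge(a+a')/2\ge\|g_s\|_{\Sigma_1}$. Multiplying them and using Cauchy--Schwarz gives $p^2\ge aa'+r^2\ge\|g_s\|_{\Sigma_2}^2$.

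For $i=1,2$ we have $\Sigma_i\preceq(\Sigma+\Sigma')/2+uu^\top$. Hence $\|\bar z\|^2+\tr\Sigma_i$ is at most the average of $\|z\|^2+\tr\Sigma$ and $\|z'\|^2+\tr\Sigma'$.

\textbf{Gain in volume.} The vector $g=g_t$ is nonzero because $\gamma_t>0$. The $t$-th cut gives $2\ip gu+\|BT^\top g\|\le0$, so $\ip gu^2\ge\frac b4\,g^\top TBT^\top g$. By Cauchy--Schwarz, $u^\top(TBT^\top)^{-1}u\ge b/4$. Therefore
\[
\frac{\det\Sigma_1}{\sqrt{\det\Sigma\det\Sigma'}}=\prod_j\frac{(1+B_{jj})^2}{4B_{jj}}\ge\frac{(1+b)^2}{4b},\qquad
\frac{\det\Sigma_2}{\sqrt{\det\Sigma\det\Sigma'}}\ge1+\frac b4.
\]
The first ratio is at least $9/8$ if $b\le1/2$, and the second is at least $9/8$ if $b\ge1/2$. Using the corresponding candidate,
\[
\Psi_{t-1}\le\tfrac12\Psi(z,\Sigma)+\tfrac12\Psi(z',\Sigma')-\tfrac12\log\tfrac98.
\]
Since $\Psi(z,\Sigma)\le\Psi_{t-1}+\frac1{60}$ and $\log\frac98-\frac1{60}>\frac1{10}$, we obtain $\Psi(z',\Sigma')\ge\Psi_{t-1}+\frac1{10}$.
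\end{proof}

\section{Proof for the acceleration}\label{app:phase}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
\textbf{Accepted points.} Put $e_k=H(y_k)-h$ and $\bar e_k=\sum_i\theta_ie_{k-2^i}$. We have $e_k=\Delta/2$ for $k\le0$. We have $e_k>\Delta/4$ for every accepted point, since otherwise the algorithm would have returned it. As $\ell$ is affine and $\ell(x)=H(x)$, each query satisfies
\[
H(x)-h=\tau(\ell(z)-h)+(1-\tau)(\bar e_k-\bar\rho).
\]
The acceptance test reads $\tau(\ell(z)-h)\le\bar\rho/4$, and $\tau\le1/2$. So each accepted point satisfies
\[
e_k+\frac{\bar\rho_k}4\le(1-\tau)\bar e_k\le\bar e_k-\frac{\tau\Delta}4.
\]
Suppose that $k'$ points have been accepted. For any lag $j\ge1$,
\[
\sum_{k=1}^{k'}(e_{k-j}-e_k)=\sum_{k=1-j}^0e_k-\sum_{k=k'-j+1}^{k'}e_k\le\frac{j\Delta}4.
\]
Since $\sum_i\theta_i2^i\le3/2$, summation gives $k'\tau\Delta+\sum_k\bar\rho_k\le3\Delta/2$. This proves \eqref{eq:budget} for every run. It also bounds the number of queries: there is one at $y_0$, at most $K$ that pass the test, and at most $N$ that make a cut.

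\textbf{Cuts.} A returned point $x$ has $H(x)-\min_WH\le3\Delta/4$. A failed run therefore returns $y_0$, and $h-\min_WH>\Delta/4$. Let $w_\star$ minimize $H$ on $W$. For the $s$-th cut we have $\bar\rho\ge\theta_0\rho_s\ge\rho_s/2$, so
\[
\gamma_s:=\ip{g_s}{z_s-w_\star}=\ell_s(z_s)-\ell_s(w_\star)>h+\frac{K\rho_s}{16}-H(w_\star)>\frac\Delta4+\frac{K\rho_s}{16}.
\]
In particular, a small ball around $w_\star$ is always admissible. The run thus makes $N$ cuts, and Theorem~\ref{thm:cut} applies.

The matrix $Q=\sigma^2\sum_sg_sg_s^\top/\gamma_s^2$ has trace at most $160G^2D^2/\Delta^2$, which bounds each of its $\dim U$ largest eigenvalues. By Ky Fan's principle, its other eigenvalues sum to at most $\sigma^2\sum_s\dist(g_s/\gamma_s,U)^2$. Applying $\log(1+t)\le t$ to these gives \eqref{eq:master}.
\end{proof}

\section{Affine coupling}\label{app:affine}

\subsection{Stability of the Gibbs response}

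\begin{proof}[Proof of Lemma~\ref{lem:gibbs}]
Write $f_\lambda=\ip\lambda f$ and $\mathcal K=\KL(\nu_x\|\nu_y)$. From \eqref{eq:gibbs},
\[
\mathcal K=\beta\big(H(y)-H(x)-\ip{m_x}{f(y)-f(x)}\big).
\]
Since $\nabla H(x)=A_xm_x$, this gives
\[
\rho=\frac{\mathcal K}\beta+\E_{\lambda\sim\nu_x}D_{f_\lambda}(y,x).
\]
Both terms are nonnegative. In particular, $\mathcal K\le\beta\rho$.

\textbf{Jacobian.} For $\lambda\in\Lambda$, apply \eqref{eq:minorant} to the tangent of $f_\lambda$ at $x$. This gives $\|(A_x-A_y)\lambda\|^2\le2LD_{f_\lambda}(y,x)$. The expectation of this inequality under $\nu_x$ yields \eqref{eq:jac}.

\textbf{Mean.} Let $u\in\operatorname{span}(\Lambda-\Lambda)$ be a unit vector, and put $X=\ip u{C_y^{-1/2}(\lambda-m_y)}$. Under $\nu_y$, the variable $X$ is log-concave with mean zero and variance one. The variational formula for relative entropy and (F2) give
\[
t\,\E_{\nu_x}X\le\mathcal K+\log\E_{\nu_y}e^{tX}\le\mathcal K+C_0t^2\qquad(0<t\le c_0).
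\]
The case $\mathcal K=0$ is trivial. Otherwise take $t=c_0\min\{1,\sqrt{\mathcal K}\}$ and maximize over $u$ to obtain \eqref{eq:mean}.

\textbf{Covariance.} Put $a=\beta(f(x)-f(y))$. The probability measures $\nu^s\propto e^{s\ip a\lambda}\nu_y$, for $s\in[0,1]$, are log-concave and lead from $\nu_y$ to $\nu_x$. Let $m(s)$ and $C(s)$ be their means and covariances, and let $V(s)=\Var_{\nu^s}\ip a\lambda$. The function $\varphi(s)=\log\E_{\nu_y}e^{s\ip a\lambda}$ has $\varphi''=V$, so
\[
\mathcal K=\varphi'(1)-\varphi(1)=\int_0^1sV(s)\,ds.
\]
Each $f_\lambda$ is $G$-Lipschitz on $W$, so $|\ip a\lambda|\le2\beta GD$ on $\Lambda$. Split the next integral at $s_0=1/(1+2\beta GD)$, and use Cauchy--Schwarz on $[s_0,1]$:
\begin{equation}\label{eq:length}
\int_0^1\sqrt{V(s)}\,ds\le1+\sqrt{\mathcal K\log(1+2\beta GD)}.
\end{equation}

Now fix $s$ and let $X=C(s)^{-1/2}(\lambda-m(s))$, where $\lambda\sim\nu^s$. Differentiating the covariance gives
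\[
C(s)^{-1/2}\dot C(s)C(s)^{-1/2}=\E\big[XX^\top\ip a{\lambda-m(s)}\big].
\]
Let $Q$ be symmetric with $\|Q\|_F=1$. The inner product of this matrix with $Q$ is the covariance of $X^\top QX$ and $\ip a\lambda$. By (F1),
\[
\Var(X^\top QX)\lesssim\log(J+1)\,\E\|2QX\|^2=4\log(J+1).
\]
Hence $\|C(s)^{-1/2}\dot C(s)C(s)^{-1/2}\|_F\lesssim\sqrt{\log(J+1)V(s)}$. Together with (F3) and \eqref{eq:length}, this proves \eqref{eq:cov}.
\end{proof}

\subsection{Construction of the subspace}

\begin{proof}[Proof of Theorem~\ref{thm:subspace}]
The choices \eqref{eq:params} give $\beta\Delta\le K$. They also make $q$, $\log(J+1)$ and $\log(1+2\beta GD)$ all $\cO(\chi)$. We write $A_k,m_k,C_k$ for the quantities at $y_k$, and put $B_k=A_kC_k^{1/2}$.

\textbf{Step 1: a shallow tree.} Fix a shift $u\in\{0,\dots,K-1\}$. For $1\le k\le k'$, let $i(k)$ be the largest $i\le q$ such that $2^i$ divides $k+u$. Define the parent of $k$ and the divergence of its edge by
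\[
\pi(k)=\max\{0,k-2^{i(k)}\},\qquad d_k=D_H(y_{\pi(k)},y_k).
\]
If $i(k)=q$, then $\pi(k)=0$ because $k<K$. If $\pi(k)>0$, then $i(\pi(k))>i(k)$. So every $k$ reaches the root $0$ in at most $q+1$ steps.

For a uniformly random shift, $\Pr(i(k)=i)\le2^{-i}\le2q\theta_i$ for $0\le i\le q$. Since $\bar\rho_k=\sum_i\theta_iD_H(y_{k-2^i},y_k)$, we get $\E d_k\le2q\bar\rho_k$. By \eqref{eq:budget}, we can fix a shift for which
\begin{equation}\label{eq:tree}
\sum_{k=1}^{k'}d_k\le4q\Delta.
\end{equation}

\textbf{Step 2: few new directions on each edge.} Write $\pi=\pi(k)$. Then
\[
B_k=B_\pi\,C_\pi^{-1/2}C_k^{1/2}+(A_k-A_\pi)C_k^{1/2}.
\]
Apply Lemma~\ref{lem:gibbs} with $x=y_k$ and $y=y_\pi$. The squared singular values of $C_\pi^{-1/2}C_k^{1/2}$ are the eigenvalues of $C_\pi^{-1/2}C_kC_\pi^{-1/2}$. By \eqref{eq:cov}, only $\cO(q^2\chi(1+\chi\beta d_k))$ of these singular values exceed $e^{1/q}$. By \eqref{eq:jac}, at most $2\beta d_k$ singular values of $(A_k-A_\pi)C_k^{1/2}$ exceed $\sqrt{L/\beta}$. Splitting off the large singular values of both matrices gives
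\begin{equation}\label{eq:edge}
B_k=B_\pi T_k+E_k+Z_k,
\end{equation}
where
\[
\|T_k\|\le e^{1/q},\qquad\|E_k\|\le\sqrt{L/\beta},\qquad\rank Z_k\lesssim\chi^3+\chi^4\beta d_k.
\]

Let $U$ be spanned by the range of $A_0$, the ranges of all the $Z_k$, and all the vectors $A_km_k$. By \eqref{eq:tree},
\[
\dim U\lesssim J+\chi^3K+\chi^5\beta\Delta\lesssim\chi^3K+\chi^6J.
\]
Let $P$ be the orthogonal projection onto $U^\perp$. Then $PB_0=0$, and \eqref{eq:edge} gives $\|PB_k\|\le e^{1/q}\|PB_\pi\|+\sqrt{L/\beta}$. The tree has depth at most $q+1$, so
\begin{equation}\label{eq:PB}
\|PB_k\|\le e(q+1)\sqrt{L/\beta}\qquad(0\le k\le k').
\end{equation}

\textbf{Step 3: the cuts.} Suppose that cut $s$ comes from a query at $x$ and has anchor $y_k$. Then $\rho_s=D_H(y_k,x)$ and
\[
g_s=A_xm_x=(A_x-A_k)m_x+A_km_k+B_kC_k^{-1/2}(m_x-m_k).
\]
The middle term lies in $U$. By \eqref{eq:jac}, \eqref{eq:mean} and \eqref{eq:PB},
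\[
\|Pg_s\|\lesssim\sqrt{L\rho_s}+\chi\sqrt{L/\beta}\,\big(\sqrt{\beta\rho_s}+\beta\rho_s\big).
\]
Finally, \eqref{eq:margin} and $\beta\Delta\le K$ give
\[
\frac{\|Pg_s\|^2}{\gamma_s^2}\lesssim\chi^2L\Big(\frac1{K\Delta}+\frac\beta{K^2}\Big)\lesssim\frac{\chi^2L}{K\Delta}.\qedhere
\]
\end{proof}

\subsection{Overall complexity}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
\textbf{Smoothing error.} Fix $\Delta>\eps$ and $w\in W$. Let $\lambda_\star$ maximize $\Phi(\cdot,w)$, and put $t=e^{-\chi}$. The set $(1-t)\lambda_\star+t\Lambda$ has measure at least $t^J$. On this set, concavity gives $\Phi(\cdot,w)\ge F(w)-tS$. Since $tS\le\Delta/32$ and $J\chi/\beta=\Delta/32$,
\begin{equation}\label{eq:smooth}
F-\frac\Delta{16}\le H\le F\qquad\text{on }W.
\end{equation}

\textbf{One phase.} Suppose that $F(y_0)-F_\star\le15\Delta/16$. Then $H(y_0)-\min_WH\le\Delta$ by \eqref{eq:smooth}. Run Algorithm~\ref{alg} with the parameters \eqref{eq:params}. If it fails, then \eqref{eq:master} and Theorem~\ref{thm:subspace} imply
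\[
N\lesssim\chi^4K+\chi^7J+\frac{\chi^2\kappa_\Delta}K\lesssim\chi^3\sqrt{\kappa_\Delta}+\chi^7J.
\]
The implied constant does not depend on $N$. Taking $N$ to be a large enough constant multiple of the right side therefore excludes failure. The phase costs $\cO(N)$ gradient calls, and by \eqref{eq:smooth} its output satisfies
\[
F(y)-F_\star\le\frac{13\Delta}{16}\le\frac{15}{16}\cdot\frac{7\Delta}8.
\]

\textbf{All phases.} Start from $y_0=0$ and $\Delta=2GD$. After each phase, restart from its output with $\Delta$ replaced by $7\Delta/8$. Stop when $\Delta\le\eps$. There are $\cO(\chi)$ phases. The numbers $\sqrt{\kappa_\Delta}$ increase geometrically and are at most $\sqrt\kappa$. Summing the costs proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:growth}]
In each phase, move the origin to $y_0$ and intersect $W$ with the ball of radius $\min\{2D,\sqrt{2\Delta/\mu}\}$ around it. This set contains a minimizer of $F$. Now $\kappa_\Delta\le2L/\mu$, and all logarithms remain $\cO(\chi)$. Each of the $\cO(\chi)$ phases costs $\cO(\chi^3\sqrt{L/\mu}+\chi^7J)$ calls.
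\end{proof}

\section{General upper bound for concave coupling}\label{app:concave}

\begin{proof}[Proof of Lemma~\ref{lem:mixture}]
Let $y$ be the common anchor. Let $\lambda_s$ be the maximizer returned with cut $s$, so that $\ell_s\le\Phi(\lambda_s,\cdot)$. Put $\eta^2=32L/(K\Delta)$. Define $V:\R^I\to\R^d$ by $Vc=\sum_sc_sg_s/\gamma_s$, and let
\[
\mathcal E=\Big\{c\in\R^I:\ \sum_s\frac{c_s}{\gamma_s}=0,\quad\sum_s\frac{c_s}{\gamma_s}\lambda_s=0\Big\}.
\]
This subspace has codimension at most $J+1$. We claim that
\begin{equation}\label{eq:gelfand}
\|Vc\|\le\eta\|c\|_1\qquad\text{for all }c\in\mathcal E.
\end{equation}

Write a nonzero $c\in\mathcal E$ as $c^+-c^-$. Let $t=\sum_sc_s^+/\gamma_s=\sum_sc_s^-/\gamma_s$ and $p_s^\pm=c_s^\pm/(t\gamma_s)$. The two probability vectors $p^\pm$ have the same mean $\bar\lambda=\sum_sp_s^\pm\lambda_s$. By concavity, both affine functions $\sum_sp_s^\pm\ell_s$ lie below $\Phi(\bar\lambda,\cdot)$. Let $g^\pm$ be their slopes, and let $\rho^\pm=\sum_sp_s^\pm\rho_s$. Using \eqref{eq:minorant}, the bound $\Phi(\bar\lambda,y)\le F(y)$ and the AM--GM inequality,
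\[
\|g^\pm-\nabla_w\Phi(\bar\lambda,y)\|\le\sqrt{2L\rho^\pm}\le\eta\Big(\frac\Delta4+\frac{K\rho^\pm}{16}\Big)\le\eta\sum_sp_s^\pm\gamma_s=\frac{\eta\|c^\pm\|_1}t.
\]
Since $Vc=t(g^+-g^-)$, the claim \eqref{eq:gelfand} follows.

Let $Q$ be the orthogonal projection of $\R^I$ onto $\mathcal E^\perp$, and let $U_I$ be the range of $VQ$. For the coordinate vector $\mathbf e_s$, inequality \eqref{eq:gelfand} gives
\[
\dist(g_s/\gamma_s,U_I)\le\|V(\mathbf e_s-Q\mathbf e_s)\|\le\eta\big(1+\|Q\mathbf e_s\|_1\big).
\]
Moreover, $\sum_s\|Q\mathbf e_s\|_1^2\le|I|\,\|Q\|_F^2\le|I|(J+1)$. The squared distances therefore sum to at most $2\eta^2|I|(J+2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
Suppose that $F(y_0)-F_\star\le\Delta$ with $\Delta>\eps$. Let $K$ be the least power of two that is at least $\max\{4,\sqrt{\kappa_\Delta/\chi_0}\}$. A failed run has at most $K$ anchors. Group its cuts by anchor, and let $U$ be the sum of the subspaces given by Lemma~\ref{lem:mixture}. Then \eqref{eq:master} gives
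\[
N\lesssim JK\chi_0+\frac{J\kappa_\Delta}K\lesssim J\chi_0+J\sqrt{\chi_0\kappa_\Delta}.
\]
Taking $N$ to be a large enough constant multiple of the right side excludes failure. Start from $y_0=0$ and $\Delta=GD$, multiply $\Delta$ by $3/4$ after each phase, and sum over the $\cO(\chi_0)$ phases.
\end{proof}

\section{Lower bound for best responses}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We work on the unit ball and rescale at the end.

\textbf{Step 1: the objective.} Take integers $1\le r\le J/2$ and $n\ge1$. Put
\[
M=rn,\qquad\delta=\frac1{2n\sqrt M},\qquad a=1+\frac1{\log(8n)}.
\]
Let $(e_{j,i})_{j\le r,\,i\le n}$ be orthonormal vectors in $\R^d$. Let $\mathcal P_M$ be the probability simplex in $\R^M$. Split $p\in\mathcal P_M$ into blocks $p_1,\dots,p_r\in\R^n$, with masses $s_j(p)=\|p_j\|_1$. Define
\[
Ep=\sum_{j,i}p_{j,i}e_{j,i},\qquad
\psi(p)=\delta\sum_{j,i}i\,p_{j,i}+\frac\delta4\sum_{j:\,s_j(p)>0}\frac{\|p_j\|_a^2}{s_j(p)}.
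\]
The function $\psi$ is continuous and convex, and it is a sum of positively homogeneous functions of the blocks. Hence
\[
F(w):=\max_{p\in\mathcal P_M}\big\{\ip{Ep}w-\psi(p)\big\}=\max_{j\le r}F_j(w),
\]
where
\begin{equation}\label{eq:chain}
F_j(w)=\max_{v\in\mathcal P_n}\Big\{\sum_{i=1}^nv_i\big(\ip{e_{j,i}}w-i\delta\big)-\frac\delta4\|v\|_a^2\Big\}.
\end{equation}

\textbf{Step 2: a dual variable of dimension $2r$.} Take $Z\in\R^{r\times M}$ from (F4), and let $\Pi p=(s_1(p),\dots,s_r(p),Zp)$. This map is linear on $\mathcal P_M$. Define
\[
\Lambda=\Pi\mathcal P_M\subset\R^{2r},\qquad
\Phi(\lambda,w)=\max\big\{\ip{Ep}w-\psi(p):\ p\in\mathcal P_M,\ \Pi p=\lambda\big\}.
\]
Then $\max_\lambda\Phi(\lambda,w)=F(w)$. The function $\Phi$ is concave and upper semicontinuous in $\lambda$. It is convex and $1$-Lipschitz in $w$.

Let $h$ be the difference of two points in one fiber of $\Pi$. The masses $s_j$ are constant on the fiber, and $h_j=0$ whenever $s_j=0$. Our choice of $a$ gives $\|h_j\|_1\le e\|h_j\|_a$. By Cauchy--Schwarz with $\sum_js_j=1$, and then by (F4),
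\[
\sum_{j:\,s_j>0}\frac{\|h_j\|_a^2}{s_j}\ge e^{-2}\sum_{j:\,s_j>0}\frac{\|h_j\|_1^2}{s_j}\ge e^{-2}\|h\|_1^2\gtrsim\frac{r}{\log(8n)}\|h\|_2^2.
\]
By (F5), $\psi$ is therefore strongly convex on each fiber, in the Euclidean norm, with modulus $\gtrsim\delta r/\log^2(8n)$. The function $\Phi(\lambda,\cdot)$ is the convex conjugate of this restriction, composed with $E^\top$. So it is $L_0$-smooth, where
\begin{equation}\label{eq:L0}
L_0\lesssim\frac{\log^2(8n)}{\delta r}.
\end{equation}

At $w$, the oracle takes the least $j$ with $F_j(w)=F(w)$, and the unique maximizer $v$ in \eqref{eq:chain}. Let $p$ equal $v$ on block $j$ and vanish elsewhere. The oracle returns $F(w)$, $\lambda=\Pi p$ and $Ep$. This is a valid best response: $p$ is the unique maximizer on its fiber, so $Ep=\nabla_w\Phi(\lambda,w)$.

\textbf{Step 3: one new vector per call.} Suppose that $|\ip{e_{j,i}}w|<\delta/4$ for all $i>k$. We claim that the maximizer in \eqref{eq:chain} is supported on $\{i\le k+1\}$. The partial derivatives of $\frac\delta4\|v\|_a^2$ on $\mathcal P_n$ lie in $[0,\delta/2]$. Moving mass from any $i\ge k+2$ to $k+1$ therefore increases the objective at a rate greater than $\delta-\delta/2-\delta/2=0$. This proves the claim.

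\textbf{Step 4: random vectors.} Draw the orthonormal family uniformly at random, and fix the seed of a method that makes $M-1$ calls. Let $w_1,\dots,w_{M-1}$ be its queries and $w_M$ its output. Extend the method to impossible transcripts by letting it play $0$.

For each sequence $\mathbf j\in\{1,\dots,r\}^{M-1}$, define a simulated run as follows. At call $t$, reveal the first unrevealed vector of block $j_t$, if there is one. Then answer as the oracle would for block $j_t$, with $v$ in \eqref{eq:chain} restricted to the revealed coordinates.

For fixed $\mathbf j$, the point $w_t$ depends only on the vectors revealed before call $t$, and their indices are deterministic. Given those vectors, each other vector is uniform on the unit sphere of a subspace of dimension at least $d-M$. Consider the event that, in every simulated run, every $w_t$ has $|\ip{e_{j,i}}{w_t}|<\delta/4$ for all vectors not yet revealed when $w_t$ is chosen. By a union bound, its probability is at least
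\[
1-2r^MM^2\exp\big(-(d-M)\delta^2/32\big).
\]
This is at least $1/2$ once $d\ge CM^4\log(2M)$, for an absolute constant $C$.

On this event, let $\mathbf j$ be the sequence of blocks that the true oracle selects. By induction on $t$ and Step 3, the true run equals the simulated run for $\mathbf j$. At most $M-1$ vectors are revealed, so some $e_{j,n}$ is not. Putting all the mass on coordinate $n$ in \eqref{eq:chain} gives $F(w_M)\ge-n\delta-\delta/2$. On the other hand, the unit vector $w^\circ=-M^{-1/2}\sum_{j,i}e_{j,i}$ has $F(w^\circ)\le-M^{-1/2}-\delta$. Hence
\[
F(w_M)-F_\star>\frac1{2\sqrt M}.
\]
Averaging over the seed shows that, for some fixed orthonormal family, this holds with probability at least $1/2$.

\textbf{Step 5: scaling.} Replace $\Phi$ by $4\eps\sqrt M\,\Phi(\lambda,w/D)$. The gap above now exceeds $2\eps$. The gradients have norm at most $4\eps\sqrt M/D$, which is at most $G$ if
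\[
M\le M_0:=\Big\lfloor\frac{G^2D^2}{16\eps^2}\Big\rfloor.
\]
By \eqref{eq:L0}, the smoothness constant is $\cO(\eps n^2\log^2(8n)/D^2)$. This is at most $L$ if $n\le n_0:=\lfloor c_1\sqrt\kappa/\log\kappa\rfloor$, for a small absolute constant $c_1$. We have $M_0\ge1$, and $n_0\ge1$ if $\kappa_0$ is large enough. Choose
\[
n=\min\{n_0,M_0\},\qquad r=\min\big\{\lfloor J/2\rfloor,\lfloor M_0/n\rfloor\big\}.
\]
After embedding $\R^{2r}$ in $\R^J$, Assumption~\ref{ass:concave} holds. Every method with fewer than $M$ calls fails with probability at least $1/2$ on some such instance, and $M\ge\min\{n_0\lfloor J/2\rfloor,M_0/2\}$. This proves the theorem.
\end{proof}

\end{document}
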